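\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sg}{\mathcal{S}^{\mathrm g}}
\newcommand{\Jlb}{J_{\mathrm{lb}}}
\newcommand{\bJ}{\bar J}
\newcommand{\m}{\mathbf{m}}

\title{\bf Sensor placement in random linear systems:\\
A four-moment threshold for computable performance guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance guarantees for greedy sensor placement are computed from the system
matrices, and on random systems they are often very conservative.
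This paper asks how good such a guarantee can be.
When the sensors form a random orthonormal basis and the budget is proportional
to the state dimension $n$, all placements have asymptotically the same mean
square error (MSE), so the greedy solution is asymptotically optimal.
We determine how much of this fact can be certified.
A polynomial-time algorithm certifies that traces containing the selection matrix
at most four times hardly depend on the selection.
This gives a guarantee on the MSE itself at every noise level.
Conversely, for systems made of identical subsystems and for symmetric random
dynamics, we hide a placement whose MSE is the smallest one compatible with these
four moments.
We prove that polynomials of degree up to order $n^{1/100}$ cannot distinguish the
resulting instances from random ones.
The four-moment guarantee is therefore optimal in the low-degree model of
computation. We evaluate it in closed form for two modes and show that it can
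differ from the true performance by an arbitrarily large factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
Choosing a limited number of sensors to estimate the state of a large system is
a combinatorial problem, and it is usually solved by a greedy search.
In the worst case, the MSE of the Kalman filter cannot be approximated within any
constant factor unless $\mathrm P=\mathrm{NP}$ \cite{Ye}.
Much effort has therefore gone into guarantees that are computed for the system
at hand.

Guarantees based on approximate submodularity are given in
\cite{Bian,Chamon,Summers}.
Kohara \emph{et al.}\ \cite{Kohara} sharpen them for the smoothing problem and
compare them on random stable systems.
Their guarantee is $0.92$ at a signal-to-noise ratio (SNR) of $-30$ dB, but it
tends to zero as the SNR grows.
As they point out, it also concerns the reduction of the MSE and not the MSE.
Mussmann \cite{Mussmann} bounds the MSE itself in the static case, with a factor
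that grows linearly in the SNR.
Convex relaxation \cite{Joshi} supplies another computable bound.
Random matrix theory predicts the MSE of a fixed selection \cite{Elkhalil}, but
a prediction does not exclude a better selection for a given instance.

These results leave a basic question open: \emph{what is the best guarantee that
can be computed efficiently on a random system?}
We show that the answer is governed by the traces in which the selection matrix
appears at most four times.
Such traces can be controlled in polynomial time, for all selections at once.
Traces of order five and higher can be changed at leading order by a hidden
placement without any low-degree polynomial detecting it.
The two statements give the same value of the MSE
(Theorem~\ref{th:main}).
The first also yields an explicit guarantee for arbitrary dynamics that does not
deteriorate with the SNR (Theorem~\ref{th:explicit}).

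Our negative result is a theorem about low-degree polynomials, a standard model
for average-case computation \cite{Hopkins,KWB}.
It is not a proof of hardness for all algorithms, and the model has known
exceptions \cite{Buhai}.
The use of a hidden solution to rule out certificates is taken from
\cite{BKW,BBKMW}, where the hidden object has low rank. Here its rank is
proportional to $n$.
Invariant theory has been used for low-degree bounds in \cite{KMW}.
Our algorithm uses Kikuchi matrices \cite{WAM} with a diagonal reweighting in
the spirit of \cite{HKM}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:moments}
introduces the four-moment value.
The main results and their proofs are in Section~\ref{sec:main}.
Section~\ref{sec:eval} evaluates the threshold and compares it with earlier
guarantees. Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and a
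contraction is a matrix of operator norm at most one.
For an $n\times n$ matrix, $\tau(X):=\tr X/n$.
All projections are orthogonal.
The matrix $D_\cS$ is diagonal, with the indicator vector of $\cS$ on its diagonal.
A standard Gaussian matrix has independent $N(0,1)$ entries.
The letter $c$ denotes positive constants that do not depend on $n$ and may
change from line to line.

\section{Sensor placement problem}\label{sec:problem}
Consider the system
\begin{equation}
 x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k=0,\dots,\ell-1,
\end{equation}
with $x_k,y_k\in\R^n$.
The vectors $x_0$, $w_k$, $v_k$ are independent and Gaussian, with covariances
$X_0\succ0$, $W\succ0$ and $\sigma_v^2I$. We write $\rho:=\sigma_v^{-2}$.
A placement is a set $\cS\subseteq\{1,\dots,n\}$ of $s:=\lfloor\theta n\rfloor$
outputs, where $\theta\in(0,1)$ is fixed.
Its cost $J(\cS)$ is the MSE of the optimal estimate of $(x_0,\dots,x_{\ell-1})$
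from these outputs over the whole period.
We denote an optimal placement by $\cS^*$.
The greedy placement $\Sg$ is built by adding, $s$ times, the output that
lowers $J$ the most.

\subsection{The objective function and the random model}
Let $L$ be the inverse covariance of $(x_0,\dots,x_{\ell-1})$.
We take $C$ to be orthogonal, so that $B_\cS:=C^\top D_\cS C$ is a projection.
Then\footnote{The explicit trace in \cite{Kohara} is written for the variables
$(x_0,w_0,\dots,w_{\ell-2})$ and measures the error in those variables.
This inserts a fixed weight in \eqref{eq:J}. Theorem~\ref{th:main} holds for that
variant with the same proof.}
\begin{equation}\label{eq:J}
 J(\cS)=n\bJ(B_\cS),\qquad
 \bJ(B):=\frac1n\tr\left[(L+\rho\, I_\ell\otimes B)^{-1}\right].
\end{equation}
In the random model, $C$ is Haar distributed on the orthogonal group $O(n)$.
In the coordinates $Cx_k$, each sensor measures one state and the dynamics are
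$CAC^\top$.
The model thus contains the setting of the experiment in \cite{Kohara}, namely
$C=I$, $X_0=W=\sigma_z^2I$ and a random $A$, whenever the law of $A$ is invariant
under orthogonal changes of basis.

We call the system \emph{replicated} if $n=rN$ and
\begin{equation}
 A=a\otimes I_N,\qquad X_0=x^0\otimes I_N,\qquad W=w\otimes I_N
\end{equation}
for $r\times r$ matrices $a$, $x^0$, $w$ with $r\ge2$.
These matrices and $\ell,\rho,\theta$ are fixed, and $N\to\infty$.
The matrix $a$ need not be stable or normal.

\subsection{Certificates}
\begin{definition}
A \emph{certificate} is an algorithm that returns a number $\Jlb$ satisfying
$\Jlb\le J(\cS^*)$ for every orthogonal $C$.
\end{definition}
A certificate proves the guarantee $J(\Sg)/J(\cS^*)\le J(\Sg)/\Jlb$ when $\Jlb>0$.
Conversely, every computable guarantee is a certificate.
For example, let $f(\cS):=J(\emptyset)-J(\cS)$.
A bound $f(\Sg)\ge\gamma f(\cS^*)$ as in \cite{Chamon,Summers,Kohara} is the
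certificate $\Jlb=J(\emptyset)-f(\Sg)/\gamma$.
We ask how large $\Jlb$ can be for a typical $C$.

\section{Mixed moments of a placement}\label{sec:moments}
Fix a replicated system.
Let $\mathcal X$ be the algebra of diagonal $r\times r$ matrices if $a,x^0,w$ are
all diagonal, and the algebra of all $r\times r$ matrices otherwise.
Choose a basis $E_0=I,E_1,E_2,\dots$ of $\mathcal X$ that is orthonormal for
$\tau(E^\top E')$. Then $\tr E_i=0$ for $i\ge1$.
We identify $E$ with $E\otimes I_N$.

Let $B$ be a projection on $\R^r\otimes\R^N$, with any $N$ and any rank, and let
$Y:=B-\theta I$. The \emph{moment vector} $\m(B)$ consists of $\tau(Y)$ and
\begin{equation}\label{eq:moments}
 \tau(E_{i_1}YE_{i_2}Y\cdots E_{i_t}Y),\qquad 1\le t\le4,\quad i_1,\dots,i_t\ge1 .
\end{equation}
Both $n\,\m(B)$ and $n\bJ(B)$ are additive under direct sums in the factor $\R^N$.

\subsection{Random projections}
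Let $\mathfrak A$ be the algebra freely generated by $\mathcal X$ and a symbol $B$
with $B=B^\top=B^2$.
Let $B_n$ be a uniformly random projection of rank $s$.
We use asymptotic freeness in the following form.

\begin{proposition}[\cite{Voiculescu,CS}]\label{prop:free}
For each $p\in\mathfrak A$, $\tau(p(B_n))$ converges in probability to the free
product trace of $p$.
In particular, the traces in \eqref{eq:moments} tend to zero for every $t\ge1$.
The limit $\|p\|_2^2$ of $\tau(p(B_n)^\top p(B_n))$ is positive unless $p=0$.
\end{proposition}

The last statement holds because the words $E_{i_0}YE_{i_1}\cdots YE_{i_t}$ with
$i_1,\dots,i_{t-1}\ge1$ span $\mathfrak A$ and are orthogonal, with squared norms
$(\theta(1-\theta))^t$.

The inverse in \eqref{eq:J} is a limit of polynomials in $L+\rho I_\ell\otimes B$,
uniformly in $B$ and $N$.
The limits in Proposition~\ref{prop:free} therefore exist also for expressions
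that contain its blocks. We set
\begin{equation}
 \bJ_\infty:=\lim_{N\to\infty}\bJ(B_n).
\end{equation}

Let $h(B)$ be a linear combination of $\bJ(B)$ and $\tau(p(B))$, with
$p\in\mathfrak A$. Define the skew-symmetric matrix $\nabla h(B)$ by
\[
 \frac{d}{du}h(e^{u\Xi}Be^{-u\Xi})\Big|_{u=0}=\tau\big(\Xi^\top\nabla h(B)\big)
 \quad\text{for all skew-symmetric }\Xi .
\]
It is a polynomial in $B$, $\mathcal X$ and the blocks of the inverse in
\eqref{eq:J}, and this polynomial does not depend on $N$.

\begin{lemma}\label{lem:stationary}
If $h\ge0$ on all projections and $h(B_n)\to0$, then $\|\nabla h\|_2=0$.
\end{lemma}
\begin{proof}
Rotate $B_n$ in the direction $\Xi=-\nabla h(B_n)$.
The norm of $\Xi$ is bounded, and hence so is the second derivative in $u$.
Thus $0\le h(B_n)-u\,\tau(\Xi^\top\Xi)+cu^2$.
Letting $N\to\infty$ gives $\|\nabla h\|_2^2\le cu$ for every $u>0$.
\end{proof}

\subsection{The four-moment value}
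\begin{definition}
The \emph{four-moment value} of a replicated system is
\begin{equation}\label{eq:J4}
 \bJ_4:=\inf\Big\{\sum_i p_i\bJ(B_i)\;:\;\sum_i p_i\,\m(B_i)=0\Big\},
\end{equation}
where $(p_i)$ is a finite probability vector and the $B_i$ are projections of any
sizes and ranks.
\end{definition}
This is the smallest MSE per state for a projection that looks random up to order
four.

\begin{lemma}\label{lem:dual}
Problem \eqref{eq:J4} is feasible, and there is a vector $\lambda$ such that
\begin{equation}\label{eq:dual}
 \bJ(B)\ge\bJ_4+\langle\lambda,\m(B)\rangle\quad\text{for every projection }B.
\end{equation}
In particular, $\bJ_4\le\bJ_\infty$.
\end{lemma}
\begin{proof}
We claim that $0$ is in the relative interior of the convex hull of the moment
vectors.
Otherwise there is a linear function $h(B)$ of $\m(B)$ that is nonnegative and not
identically zero.
Since $\m(B_n)\to0$, Lemma~\ref{lem:stationary} and Proposition~\ref{prop:free}
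give $\nabla h=0$ in $\mathfrak A$.
Hence $h(B)$ depends only on the size and the rank of $B$.

If $B$ has size $n$ and rank $k$, then the direct sum of $n$ copies of $B$ has the
same size and rank as that of $k$ copies of $I_n$ and $n-k$ copies of $0$.
Additivity gives $h(B)=\tau(B)h(I)+(1-\tau(B))h(0)$.
Taking $B=B_n$ shows that $\theta h(I)+(1-\theta)h(0)=0$.
Both terms are nonnegative, so $h\equiv0$, a contradiction.

The value of \eqref{eq:J4} is a finite convex function of the right-hand side of
its constraint on that convex hull.
By the claim it has a subgradient $\lambda$ at $0$, which gives \eqref{eq:dual}.
Applying \eqref{eq:dual} to $B_n$ gives the last statement.
\end{proof}

\section{The best computable guarantee}\label{sec:main}
We now state the main theorem. Unmarked expectations and variances refer to the
Haar distribution of $C$.

\begin{theorem}\label{th:main}
Fix a replicated system and $\varepsilon>0$.
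\begin{enumerate}
\item[(a)] $\max_{|\cS|=s}|J(\cS)/n-\bJ_\infty|\to0$ in probability.
In particular, $J(\Sg)/J(\cS^*)\to1$.
\item[(b)] There is a deterministic certificate, with running time
$n^{O(1+\varepsilon^{-2})}$, such that $\Jlb\ge(\bJ_4-\varepsilon)n$ with
probability tending to one.
\item[(c)] For all large $N$, there is a distribution $\mathbb P$ on $O(n)$ under
which $J(\cS^*)\le(\bJ_4+\varepsilon)n$ always holds, and such that
\begin{equation}\label{eq:lowdeg}
 \big|\E_{\mathbb P}F(C)-\E F(C)\big|\le c\,n^{-1/20}\sqrt{\Var F(C)}
\end{equation}
for every polynomial $F$ of degree at most $n^{1/100}$ in the entries of $C$.
\end{enumerate}
\end{theorem}

Part (a) is a routine consequence of concentration. The content of the theorem is
that (b) and (c) meet at the same value.
A certificate that typically exceeded $(\bJ_4+\varepsilon)n$ would distinguish the
Haar distribution from $\mathbb P$, and \eqref{eq:lowdeg} says that low-degree
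polynomials cannot do so.
In this sense, the best computable guarantees are
\begin{equation}\label{eq:best}
 \frac{J(\Sg)}{J(\cS^*)}\le\frac{\bJ_\infty}{\bJ_4}
 \qquad\text{and}\qquad
 \frac{f(\Sg)}{f(\cS^*)}\ge\frac{\bJ(0)-\bJ_\infty}{\bJ(0)-\bJ_4}.
\end{equation}

Part (c) has a direct consequence for eigenvalue bounds.
Suppose that $\Jlb=\mu n-\|M(C)\|$, where $\mu$ is a constant and $M$ is a symmetric
matrix of polynomial size whose entries have polylogarithmic degree.
Applying \eqref{eq:lowdeg} to $F=\tr M^{2q}$ with $q=\lceil\log^2n\rceil$ gives
$\mu n-(\E\|M\|^{4q})^{1/(4q)}\le(\bJ_4+\varepsilon+o(1))n$.

The theorem extends to symmetric dynamics with a continuous spectrum, such as a
symmetric Gaussian matrix scaled to be stable.

\begin{corollary}\label{cor:sym}
Let $C=I$ and $X_0=W=\sigma_z^2I$.
Let $A$ be a random symmetric matrix with an orthogonally invariant law and simple
eigenvalues $\lambda_1<\dots<\lambda_n$.
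Suppose that $\max_i|\lambda_i-\varphi(i/n)|\to0$ in probability for a continuous
function $\varphi$ on $[0,1]$. Let $n$ and $r$ run through powers of two.
Then the values $\bJ_\infty$ and $\bJ_4$ for
$a_r:=\diag(\varphi(1/r),\dots,\varphi(r/r))$ converge as $r\to\infty$, and
Theorem~\ref{th:main} holds with their limits.
In (c), $\mathbb P$ is a law of $A$, the bound on $J(\cS^*)$ holds with probability
tending to one, and $F$ has degree at most $n^{1/100}/2$ in $A$.
\end{corollary}

The method behind (b) needs no structure in the dynamics. It gives the following
explicit guarantee.

\begin{theorem}\label{th:explicit}
Fix $\ell$, $\theta$, $\kappa>1$ and $\varepsilon>0$, and let
$\eta:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
There is a deterministic polynomial-time certificate with the following property.
For every system with $\lambda_{\max}(L)/\lambda_{\min}(L)\le\kappa$ and every
noise level,
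\begin{equation}\label{eq:explicit}
 J(\Sg)\le\left[\Big(\frac{1+\eta^5}{1-\eta^5}\Big)^2+\varepsilon\right]\Jlb
\end{equation}
with probability $1-O(1/n)$ over $C$.
The certificate uses only the system written in the coordinates $Cx_k$.
\end{theorem}

If $X_0=W=\sigma_z^2I$ and $\|A\|\le\eta<1$, then the spectrum of $\sigma_z^2L$
lies in $[(1-\eta)^2,(1+\eta)^2]$, so \eqref{eq:explicit} holds with this $\eta$.
For example, let $C=I$ and let $A$ be a standard Gaussian matrix scaled to norm
$1/2$. For large $n$, the greedy MSE is then certified to be within a factor
$1.14$ of the optimum at any SNR.

The proofs rest on three lemmas. The first two give the certificates, and the
third is used for \eqref{eq:lowdeg}.

\subsection{Certifying traces of order four}
The next lemma combines the comparison with a smaller Gaussian matrix from
\cite{BvH} with a bound on operator-valued pairings of the kind used in \cite{HT}.
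It avoids the logarithmic factor of general matrix concentration inequalities,
which is what makes the running time polynomial.

\begin{lemma}\label{lem:block}
Let $P_1,\dots,P_n,Q_1,\dots,Q_n$ be contractions with $M$ rows.
Suppose that $\sum_iP_iP_i^\top\preceq mI$ and $\sum_jQ_jQ_j^\top\preceq mI$ for an
integer $m$.
Let $G$ and $G'$ be standard Gaussian matrices of sizes $n\times n$ and
$m\times m$, and let $H$ have blocks $G_{ij}P_i^\top Q_j$.
Then $\E\|H\|^{2q}\le M\,\E\tr[(G'G'^\top)^q]$ for every integer $q\ge1$.
\end{lemma}
\begin{proof}
Put $\mathsf P_i:=P_iP_i^\top$ and $\mathsf Q_j:=Q_jQ_j^\top$. Then
\[
 \E\tr[(HH^\top)^q]=\sum\E[G_{i_1j_1}G_{i_2j_1}\cdots G_{i_qj_q}G_{i_1j_q}]\,
 \tr(\mathsf P_{i_1}\mathsf Q_{j_1}\cdots\mathsf P_{i_q}\mathsf Q_{j_q}).
\]
Expand the expectation by Wick's formula.
A pairing $\pi$ of the Gaussian factors merges the indices into $b(\pi)$ classes,
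and each class is summed freely over $\{1,\dots,n\}$.

The resulting sum of matrix products has norm at most $m^{b(\pi)}$.
To see this, apply the factors from right to left.
A class with one position contributes $\sum_i\mathsf P_i$, of norm at most $m$.
For a larger class, its first position acts as
$\xi\mapsto\sum_i\mathsf P_i\xi\otimes e_i$, which stores the index in a new tensor
factor and has norm $\|\sum_i\mathsf P_i^2\|^{1/2}\le\sqrt m$.
Its intermediate positions act as the contraction
$\sum_i\mathsf P_i\otimes e_ie_i^\top$.
Its last position acts as the adjoint of the first map.
Each map is the identity on the tensor factors of the other classes.
The same description applies to the $\mathsf Q_j$, and the norm bound follows.

Hence $\E\tr[(HH^\top)^q]\le M\sum_\pi m^{b(\pi)}$, and the last sum is Wick's formula
for $\E\tr[(G'G'^\top)^q]$.
\end{proof}

\begin{lemma}\label{lem:cert}
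Fix an integer $d\ge1$. There is a deterministic algorithm with running time
$n^{O(d)}$ that, given matrices $Z_1,\dots,Z_t$ with $t\le4$, returns $\Delta$
such that
\begin{equation}\label{eq:Delta}
 \big|\tr(D_\cS Z_1\cdots D_\cS Z_t)-\tr(D_{\cS'}Z_1\cdots D_{\cS'}Z_t)\big|\le\Delta
 \quad\text{whenever }|\cS|=|\cS'|.
\end{equation}
Suppose that $Z_u=CV_uC^\top$ with deterministic contractions $V_u$ and Haar $C$.
Then, for $n\ge n_0(d)$, we have $\Delta\le c_0n/\sqrt d$ with probability at least
$1-1/n$. The constant $c_0$ is absolute.
\end{lemma}
\begin{proof}
Append identity matrices so that there are four matrices, and define
\[
 T(Z_1,Z_2,Z_3,Z_4)_{ijkl}:=(Z_1)_{ij}(Z_2)_{jk}(Z_3)_{kl}(Z_4)_{li}.
\]
Its inner product with $y^1\otimes\dots\otimes y^4$ is
$\tr(\diag(y^1)Z_1\cdots\diag(y^4)Z_4)$. The proof has three steps.

\emph{Step 1: the algorithm.}
Let $\mathcal D$ be the family of $d$-element subsets of
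$\{1,\dots,n\}\cup\{1',\dots,n'\}$.
For a tensor $T$ of order four, let $\mathcal M(T)$ be the matrix indexed by
$\{1,\dots,n\}\times\mathcal D$ whose entry at $((i,\mathcal P),(j,\mathcal Q))$ is
$T_{ijkl}$ if $\mathcal P\setminus\mathcal Q=\{l\}$ and
$\mathcal Q\setminus\mathcal P=\{k'\}$, and zero otherwise.
Each pair $(k,l)$ arises from $\beta:=\binom{2n-2}{d-1}$ pairs of sets. Define
\[
 \nu_0(T):=\frac1{2\beta}\inf\left\{\tr(\Lambda+\Lambda'):
 \begin{bmatrix}\Lambda&\mathcal M(T)\\ \mathcal M(T)^\top&\Lambda'\end{bmatrix}
 \succeq0,\ \ \Lambda,\Lambda'\text{ diagonal}\right\}.
\]
For sign vectors $y^1,\dots,y^4$, let
$\chi(\mathcal P):=\prod_{l\in\mathcal P}y^4_l\prod_{k'\in\mathcal P}y^3_k$.
On the sign vectors $(y^1_i\chi(\mathcal P))$ and $(y^2_j\chi(\mathcal Q))$, the
bilinear form of $\mathcal M(T)$ equals
$\beta\langle T,y^1\otimes\dots\otimes y^4\rangle$. Therefore
\begin{equation}\label{eq:cut}
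 |\langle T,y^1\otimes\dots\otimes y^4\rangle|\le\nu_0(T),
\end{equation}
and by multilinearity this holds for all $y^u\in[-1,1]^n$.

Let $\mathrm{rot}$ shift the four slots cyclically. Let $\nu(T)$ be the infimum of
$\sum_{u=0}^3\nu_0(\mathrm{rot}^uT_u)$ over all decompositions $T=\sum_uT_u$.
Then $\nu$ is a seminorm, it is invariant under $\mathrm{rot}$, it is at most
$\nu_0$, and it also satisfies \eqref{eq:cut}.

The algorithm minimizes $2\nu(T(Z_1,\dots,Z_4)-T')$ over the tensors $T'$ that are
invariant under permutations of $\{1,\dots,n\}$.
This is a semidefinite program of size $n^{O(d)}$. Let $\Delta$ be the value of a
feasible point within $1$ of the optimum.
Take $y^1,\dots,y^t$ to be the indicator of $\cS$ and the other vectors to be all
ones. The contribution of $T'$ then depends only on $|\cS|$, which proves
\eqref{eq:Delta}.

\emph{Step 2: one Gaussian factor.}
Let $q:=\lceil(d+1)\log(2n)\rceil$. We show that for arbitrary contractions
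$Z_2,Z_3,Z_4$, a standard Gaussian $G$, and $n\ge n_0(d)$,
\begin{equation}\label{eq:onegauss}
 \big(\E\,\nu(T(G,Z_2,Z_3,Z_4))^{2q}\big)^{1/(2q)}\le c\,n\sqrt{n/d}
\end{equation}
with an absolute constant $c$. In $\R^{\binom{2n}{d-1}}\otimes\R^n$, put
\[
 a_{i,\mathcal P}:=\sum_{l\in\mathcal P}(Z_4)_{li}\,e_{\mathcal P\setminus l}\otimes e_l,
 \qquad
 b_{j,\mathcal Q}:=\sum_{k'\in\mathcal Q}(Z_2)_{jk}\,e_{\mathcal Q\setminus k'}\otimes e_k .
\]
The entries of $\mathcal M$ are
$G_{ij}\,b_{j,\mathcal Q}^\top(I\otimes Z_3)a_{i,\mathcal P}$.
Define positive diagonal matrices by
$\Omega_{i,\mathcal P}^2:=\|a_{i,\mathcal P}\|^2+d/n$ and
$\Omega_{j,\mathcal Q}'^2:=\|b_{j,\mathcal Q}\|^2+d/n$.
Let $P_i$ have columns $(I\otimes Z_3)a_{i,\mathcal P}/\Omega_{i,\mathcal P}$, and let
$Q_j$ have columns $b_{j,\mathcal Q}/\Omega'_{j,\mathcal Q}$.

Vectors $a_{i,\mathcal P}$ with different $\mathcal P$ have disjoint supports, so
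$P_i$ is a contraction.
For fixed $\mathcal P$, the matrix $\sum_ia_{i,\mathcal P}a_{i,\mathcal P}^\top$ is,
on its support, a principal submatrix of $Z_4Z_4^\top\preceq I$ of size at most $d$.
Hence
\[
 \sum_iP_iP_i^\top\preceq(n/d)I,\qquad \tr\Omega^2\le2d|\mathcal D|.
\]
The same statements hold for the $Q_j$ and $\Omega'$.

The matrix $H:=\Omega^{-1}\mathcal M\Omega'^{-1}$ has blocks $G_{ij}P_i^\top Q_j$.
Choosing $\Lambda=\|H\|\Omega^2$ and $\Lambda'=\|H\|\Omega'^2$ gives
$\nu_0\le2d|\mathcal D|\,\|H\|/\beta\le8n\|H\|$ for $d\le n$.
Apply Lemma~\ref{lem:block} with $m=\lceil n/d\rceil$.
Since $Mm\le(2n)^{d+1}\le e^q$, we get
\[
 (\E\|H\|^{2q})^{1/(2q)}\le\sqrt e\,(\E\|G'\|^{2q})^{1/(2q)}\le c(\sqrt m+\sqrt q).
\]
This proves \eqref{eq:onegauss}.

\emph{Step 3: the Haar matrix.}
We adapt the Maurey--Pisier argument \cite{Pisier} to the group.
Write $T_C:=T(Z_1,\dots,Z_4)$.
Changing the sign of a row of $C$ does not change $T_C$, so we may take $C$ to be
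Haar on $SO(n)$.
Let $\Xi$ be the principal logarithm of an independent Haar element of $SO(n)$.
Let $\dot T_C[\Xi]$ be the derivative of $T_{e^{u\Xi}C}$ at $u=0$.
The matrix $e^\Xi C$ is an independent copy of $C$, and $(e^{u\Xi}C,\Xi)$ has the law
of $(C,\Xi)$ for each $u$. Two uses of Jensen's inequality give
\[
 \E\,\nu(T_C-\E T_C)^{2q}\le\E\,\nu(T_{e^\Xi C}-T_C)^{2q}
 \le\E\,\nu(\dot T_C[\Xi])^{2q}.
\]

Let $\Gamma(\phi)$ be block diagonal with blocks
$\left[\begin{smallmatrix}0&\phi_i\\-\phi_i&0\end{smallmatrix}\right]$, padded by a
zero if $n$ is odd. Let $U$ be an independent Haar element of $O(n)$. The function
\[
 \psi(\phi):=\E\,\nu(\dot T_C[U\Gamma(\phi)U^\top])^{2q}
\]
is convex and invariant under sign changes of the coordinates.
The matrix $\Xi$ has the law of $U\Gamma(\phi)U^\top$ for a random $\phi$ with
$|\phi_i|\le\pi$. Hence $\E\,\nu(\dot T_C[\Xi])^{2q}\le\psi(\pi\mathbf1)$.

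The matrix $G-G^\top$ has the law of $U\Gamma(\zeta)U^\top$ for an exchangeable
nonnegative vector $\zeta$.
As $\E\zeta_i^2\ge cn$ and $\E\zeta_i^4\le c'n^2$, H\"older's inequality gives
$\bar\zeta:=\E\zeta_i\ge c\sqrt n$. By Jensen's inequality,
\[
 \psi(\pi\mathbf1)\le\E\,\psi(\pi\zeta/\bar\zeta)
 =(\pi/\bar\zeta)^{2q}\,\E\,\nu(\dot T_C[G-G^\top])^{2q}.
\]

The tensor $\dot T_C[G-G^\top]$ is a sum of $16$ terms.
In each, one $Z_u$ is replaced, up to sign, by its left or right product with $G$
or $G^\top$.
Given $C$, this product is a centered Gaussian matrix whose covariance is at most
that of $G$.
Replacing it by $G$ can only increase the expectation of a convex function.
Now \eqref{eq:onegauss} yields
\[
 \big(\E\,\nu(T_C-\E T_C)^{2q}\big)^{1/(2q)}\le cn/\sqrt d.
\]
The tensor $\E T_C$ is permutation invariant, so Markov's inequality completes the
proof.
\end{proof}

\subsection{Traceless invariant tensors}
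Let $\cS_0:=\{1,\dots,s\}$, $\theta_n:=s/n$ and
$Y_0:=(D_{\cS_0}-\theta_nI)/\sqrt{\theta_n(1-\theta_n)}$.
We use two subgroups of $O(n)$, each with a set of matrices called labels.
\begin{itemize}
\item $K_1:=O(s)\times O(n-s)$, with labels $I$ and $Y_0$.
\item $K_2:=O(N)^r$ if $\mathcal X$ is the diagonal algebra, and
$K_2:=I_r\otimes O(N)$ otherwise. Its labels are the $E_i$.
\end{itemize}
In both cases the labels are orthonormal for $\tau$ and have bounded norms.
Their span is closed under products and transposition.

Let $\pi$ be a perfect matching of $\{1,\dots,2k\}$ with a label $E_{uv}$ on each
edge $u<v$. Define the tensor
\[
 \delta_\pi(i_1,\dots,i_{2k}):=\prod_{\{u<v\}\in\pi}(E_{uv})_{i_ui_v}.
\]
By the first fundamental theorem for the orthogonal group \cite{GW}, these tensors
span the invariants of the subgroup in $(\R^n)^{\otimes2k}$.
The inner product of two such tensors is a product over the cycles in the union of
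the two matchings. Each cycle contributes the trace of the product of its labels,
some of them transposed.

A tensor is \emph{traceless} if its contraction over every pair of slots is zero.
Let $j(\pi)$ be the number of edges of $\pi$ labeled $I$.

\begin{lemma}\label{lem:traceless}
Let $n$ be large and $1\le k\le n^{1/3}$.
Let $\mathsf F=\sum_\pi f_\pi\delta_\pi$ be a traceless tensor of unit norm, invariant
under $K_1$ or $K_2$. Then, with $c$ independent of $k$,
\begin{equation}\label{eq:coef}
 |f_\pi|\le\sqrt2\,n^{-k/2}(ck/n)^{j(\pi)/2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|\delta_\pi\|^2=n^k$, and $\langle\delta_\pi,\delta_{\pi'}\rangle=0$ if a
common edge carries different labels.
Suppose that the union of the two matchings has $k-u$ cycles, with $u\ge1$.
Then they differ in at most $2u$ edges, and one is obtained from the other by $u$
switches of two edges.
For fixed $\pi$, at most $(ck^2)^u$ such $\pi'$ have a nonzero inner product with it,
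and each inner product is at most $c^un^{k-u}$ in absolute value.

The off-diagonal entries in a row of the Gram matrix therefore sum to at most
$n^k/2$ in absolute value.
So the $\delta_\pi$ are linearly independent and $\sum_\pi f_\pi^2\le2n^{-k}$.

Now let $\pi$ have an edge $\{u,v\}$ labeled $I$, and contract $\mathsf F$ over the
slots $u,v$.
A matching that contains this edge loses it and is multiplied by the trace of its
label, which is $n$ for $I$ and zero otherwise.
In any other matching, the edges at $u$ and $v$ merge into one edge, which carries
a bounded linear combination of labels.
The coefficient of $\delta_{\pi\setminus\{u,v\}}$ in the contraction must vanish. Hence
\[
 n|f_\pi|\le c\sum_{\pi'}|f_{\pi'}|,
\]
where the sum has at most $ck$ terms, and each $\pi'$ agrees with $\pi$ outside two
edges. In particular, $j(\pi')\ge j(\pi)-2$.

With $\mu_j:=\max\{|f_\pi|:j(\pi)\ge j\}$, we obtain
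$\mu_j\le(ck/n)\mu_{\max(j-2,0)}$ for $j\ge1$.
Iterating this inequality proves \eqref{eq:coef}.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part (a).}
For fixed $\cS$, $J(\cS)$ is a $c\sqrt n$-Lipschitz function of $C$ in the Frobenius
norm, and it does not depend on the signs of the rows.
Concentration on $SO(n)$ \cite{Meckes} bounds the probability of a deviation larger
than $u$ from the mean by $2e^{-cu^2}$.
A union bound over at most $2^n$ sets shows that all deviations are $O(\sqrt n)$ with
probability tending to one. Finally, $\E J(\cS)/n\to\bJ_\infty>0$.

\emph{Part (b).}
Take $\lambda$ from Lemma~\ref{lem:dual}.
Up to an additive constant, $n\langle\lambda,\m(B_\cS)\rangle$ is a fixed linear
combination of traces of the form in \eqref{eq:Delta}, with contractions
$V_u\in\mathcal X$.
Lemma~\ref{lem:cert} computes a bound $\Delta$ on its variation over all placements.
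With $d=\lceil c\varepsilon^{-2}\rceil$, we have $\Delta\le\varepsilon n/2$ with
probability tending to one. By \eqref{eq:dual},
\[
 \Jlb:=n\bJ_4+n\langle\lambda,\m(B_{\cS_0})\rangle-\Delta
\]
is a lower bound on $J(\cS^*)$ for every $C$.
The middle term is $o(n)$ in probability by Proposition~\ref{prop:free}.
The numbers $\bJ_4$ and $\lambda$ do not depend on $N$, so they can be built into
the algorithm. Rational values suffice, at an arbitrarily small loss, because $\m$
is bounded.

\emph{Part (c): the hidden placement.}
Take a feasible mixture in \eqref{eq:J4} of value at most $\bJ_4+\varepsilon/2$,
where $B_i$ has size $rN_i$.
Form the direct sum of $\lfloor p_iN/N_i\rfloor$ copies of each $B_i$ and pad it
with zeros to size $n$.
Its rank is $\theta n+O(1)$, so a change of bounded rank turns it into a projection
$B^\circ$ of rank $s$. For large $N$,
\begin{equation}\label{eq:Bcirc}
 \bJ(B^\circ)\le\bJ_4+\varepsilon,\qquad n\,\m(B^\circ)=O(1).
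\end{equation}
Choose an orthogonal $C_\circ$ with $C_\circ^\top D_{\cS_0}C_\circ=B^\circ$.
Let $\mathbb P$ be the law of
\[
 C=\Pi\,U_1C_\circ U_2,
\]
where $\Pi$ is a uniform permutation matrix and $U_1,U_2$ are Haar on $K_1,K_2$, all
independent.
For $\cS=\Pi\cS_0$, we have $B_\cS=U_2^\top B^\circ U_2$.
Since $I_\ell\otimes U_2$ commutes with $L$, this placement has
$J(\cS)=n\bJ(B^\circ)$.

\emph{Part (c): reduction to traceless tensors.}
Let $\mathcal T_m$ be the space of traceless tensors of order $m$.
Its orthogonal complement is a sum of equivariant images of $(\R^n)^{\otimes(m-2)}$.
By induction, a polynomial of degree at most $D$ on $O(n)$ is a combination of
matrix coefficients of irreducible representations that occur in some
$\mathcal T_m$ with $m\le D$. Such a representation has dimension at most $n^m$.
Schur orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:PW}
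 |\E_{\mathbb P}F-\E F|^2\le\Var F\cdot\sum_{m=1}^Dn^m
 \big\|\E_{\mathbb P}C^{\otimes m}\big|_{\mathcal T_m}\big\|_F^2 .
\end{equation}
The odd terms vanish because $-I\in K_2$.
On $\mathcal T_{2k}$, let $\mathsf E_\Pi$, $\mathsf E_1$ and $\mathsf E_2$ be the
projections onto the invariants of the permutations, $K_1$ and $K_2$. Then
$\E_{\mathbb P}C^{\otimes2k}=\mathsf E_\Pi\mathsf E_1C_\circ^{\otimes2k}\mathsf E_2$.
Its rank is at most the number of labeled matchings, which is at most $(ck)^k$.
We claim that, for $k\le n^{1/3}$,
\begin{align}
 \|\mathsf E_1C_\circ^{\otimes2k}\mathsf E_2\|&\le(ck)^{5k/2}n^{-4k/5},\label{eq:overlap}\\
 \|\mathsf E_\Pi\mathsf E_1\|^2&\le(ck)^{5k/2}n^{-k/2}.\label{eq:perm}
\end{align}

To prove \eqref{eq:overlap}, let $\mathsf F$ and $\mathsf G$ be unit traceless
invariants of $K_1$ and $K_2$.
Expand $\mathsf F$ in $\langle(C_\circ^\top)^{\otimes2k}\mathsf F,\mathsf G\rangle$.
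The terms with an edge labeled $I$ vanish because $\mathsf G$ is traceless.
In the other terms, every edge carries $Y:=C_\circ^\top Y_0C_\circ$.

Now expand $\mathsf G$. Each cycle contributes $\tr(Y\tilde E_1\cdots Y\tilde E_t)$,
where the $\tilde E_u$ are labels or their transposes, and the lengths $t$ sum to $k$.
If $j$ of the $\tilde E_u$ equal $I$, then
\begin{equation}\label{eq:cycle}
 n^{-j/2}\,|\tr(Y\tilde E_1\cdots Y\tilde E_t)|\le c^tn^{t/5}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $t\ge5$, or $j\ge2$, or $j=1$ and $t\ge3$, the trivial bound $c^tn$ on the
trace suffices.
\item If $j=0$ and $t\le4$, the trace is $O(1)$ by \eqref{eq:Bcirc} and
$\theta_n=\theta+O(1/n)$.
\item If $j=1$ and $t\le2$, the trace is $\tr Y=0$ or $\tr(Y^2\tilde E)$ with
$\tr\tilde E=0$. The latter is $O(1)$ because $Y^2$ is a bounded combination of $I$
and $Y$.
\end{itemize}
The factors $n^{-j/2}$ in \eqref{eq:cycle} are supplied by \eqref{eq:coef}.
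So each of the at most $(ck)^{2k}$ pairs of matchings contributes at most
$(ck)^{k/2}n^{-k}n^{k/5}$. This proves \eqref{eq:overlap}.

For \eqref{eq:perm}, write
$\|\mathsf E_\Pi\mathsf F\|^2=\E\langle\mathsf F,\Pi^{\otimes2k}\mathsf F\rangle$
and expand in the same way.
A cycle of length $t\ge2$ contributes at most $c^tn\le c^tn^{t/2}$.
A cycle of length one contributes either $\tr Y_0=0$ or
\[
 \xi:=\tr(Y_0\Pi Y_0\Pi^\top)=\frac{|\cS_0\cap\Pi\cS_0|-s^2/n}{\theta_n(1-\theta_n)}.
\]
Hoeffding's inequality for sampling without replacement gives
$\E(|\xi|+\sqrt n)^k\le(ckn)^{k/2}$.
Hence $\|\mathsf E_\Pi\mathsf F\|^2\le(ck)^{2k}n^{-k}(ckn)^{k/2}$, which is
\eqref{eq:perm}.

The term $m=2k$ of the sum in \eqref{eq:PW} is now at most
\[
 n^{2k}\cdot(ck)^k\cdot(ck)^{5k/2}n^{-k/2}\cdot(ck)^{5k}n^{-8k/5}
 =\big((ck)^{17/2}n^{-1/10}\big)^k .
\]
For $k\le n^{1/100}$, the base is $O(n^{-3/200})$.
The terms with $k\le6$ and those with $k\ge7$ therefore both sum to $O(n^{-1/10})$.
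This proves \eqref{eq:lowdeg}.
\end{proof}

The last display shows where the number four comes from.
If the moments first differ from the random ones at order $t$, the same count gives
the power $n^{2/t-1/2}$, which decays exactly when $t>4$.
The bound also survives noise: multiplying $C$ by an independent small rotation
cannot increase any term in \eqref{eq:PW}, and it changes $J/n$ only slightly.

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
On bounded sets, $\bJ(B)$ is Lipschitz in $A$ for the operator norm, uniformly in
$B$ and $n$.
If $r$ divides $r'$, the constraints in \eqref{eq:J4} for $r'$ imply those for $r$.
Hence
\[
 \bJ_4(a_{r'})\ge\bJ_4(a_r)-c\,\|a_{r'}-a_r\otimes I_{r'/r}\|.
\]
The last norm tends to zero as $r\to\infty$, uniformly in $r'$.
So the lower limit of the bounded sequence $\bJ_4(a_r)$ is at least its upper limit.
The sequence $\bJ_\infty(a_r)$ is Cauchy by the Lipschitz bound.

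Write $A=O\diag(\lambda_i)O^\top$ with $O$ Haar and independent of the eigenvalues.
For large fixed $r$, replacing $\diag(\lambda_i)$ by $a_r\otimes I_{n/r}$ changes
every $J(\cS)$ by at most $\varepsilon n/2$, with probability tending to one.
Apply Theorem~\ref{th:main} with $O$ in place of $C$ and $\varepsilon/2$ in place of
$\varepsilon$.

The certificate in (b) needs only the spectral projections of $A$.
It subtracts $\varepsilon n/2$, and it returns $0$ if the eigenvalues are not close
enough to $a_r\otimes I_{n/r}$.
For (c), keep the law of the eigenvalues, draw $O$ from $\mathbb P$, and apply
\eqref{eq:lowdeg} conditionally on the eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
Let $\alpha:=\lambda_{\min}(L)$, $L':=L-\alpha I$ and
$R:=(\alpha I+\rho I_\ell\otimes B_\cS)^{-1}$.
Since $B_\cS$ is a projection, $\alpha R$ and $\alpha^2R^2$ are affine in
$I_\ell\otimes B_\cS$, with coefficients bounded by one for every $\rho$.
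The spectrum of $M:=R^{1/2}L'R^{1/2}$ lies in $[0,\kappa-1]$, and
$J(\cS)=\tr[R(I+M)^{-1}]$.

With the Chebyshev polynomial $T_5$, define a quartic $p$ by
\[
 1-(1+x)p(x)=\delta\,T_5\Big(1-\frac{2x}{\kappa-1}\Big),\qquad
 \delta:=T_5\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}=\frac{2\eta^5}{1+\eta^{10}}.
\]
Then $g(\cS):=\tr[Rp(M)]$ lies between $(1-\delta)J(\cS)$ and $(1+\delta)J(\cS)$.

For $1\le t\le4$, we have $\tr[RM^t]=\tr[R^2L'(RL')^{t-1}]$, which contains $B_\cS$
at most $t$ times.
Expand $L'$ into its $n\times n$ blocks.
Up to a constant, $g$ becomes a combination of a bounded number of traces as in
\eqref{eq:Delta}, with contractions $V_u$ and coefficients at most $c/\alpha$.
Lemma~\ref{lem:cert} gives a bound $\Delta$ on the variation of $g$, and
\[
 \Jlb:=(g(\Sg)-\Delta)/(1+\delta)
\]
is a certificate. With probability $1-O(1/n)$, we have
$\Delta\le cn/(\alpha\sqrt d)$.

The kernel of $I_\ell\otimes B_\cS$ has dimension $\ell(n-s)$, so
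$J(\cS)\ge\ell(n-s)/(\kappa\alpha)$ for every placement.
Thus $\Jlb\ge(1-\delta-c/\sqrt d)J(\Sg)/(1+\delta)$, where $c$ depends only on
$\ell,\theta,\kappa$. Taking $d$ large proves \eqref{eq:explicit}.
\end{proof}

\section{Evaluation of the threshold}\label{sec:eval}
We first show that a gap between the certified and the true performance is the rule.

\begin{proposition}\label{prop:strict}
Let $a,x^0,w$ be diagonal, and suppose that two of the $r$ scalar modes have
different trajectory covariances $\Sigma_1\ne\Sigma_2$.
Then $\bJ_4<\bJ_\infty$ for all $\rho>0$ outside a set with no finite accumulation
point.
\end{proposition}
\begin{proof}
Let $\mathcal V\subset\mathfrak A$ be the span of the gradients of the entries of $\m$.
If $\bJ_4=\bJ_\infty$, then Lemma~\ref{lem:stationary} applies to the difference of
the two sides of \eqref{eq:dual}.
It shows that $\nabla\bJ\in\mathcal V$ in the completion of $\mathfrak A$ under
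$\|\cdot\|_2$.

By the resolvent expansion, $\nabla\bJ$ is an analytic function of $\rho$ near
$[0,\infty)$ with values in this completion.
If equality held on a set with an accumulation point, every Taylor coefficient of
$\nabla\bJ$ at $\rho=0$ would lie in $\mathcal V$.
The sixth coefficient of $\bJ$ is
\[
 h(B)=\tfrac1n\tr\big[L^{-1}\big((I_\ell\otimes B)L^{-1}\big)^6\big].
\]
So $h$ would equal an affine function of $\m$ on the projections of each fixed size
and rank.

Take $N=1$, and let $B$ project onto $\sqrt z\,e_1+\sqrt{1-z}\,e_2$.
Then $\m(B)$ is a polynomial of degree at most four in $z$. On the other hand,
\[
 r\,h(B)=\tr\big[(z\Sigma_1^2+(1-z)\Sigma_2^2)(z\Sigma_1+(1-z)\Sigma_2)^5\big].
\]
The coefficient of $z^6$ is $\tr[(\Sigma_1+\Sigma_2)(\Sigma_1-\Sigma_2)^6]>0$, a
contradiction.
\end{proof}

For two modes, \eqref{eq:J4} becomes a classical moment problem.

\begin{proposition}\label{prop:closed}
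Let $\ell=1$, $\theta=1/2$ and $X_0=\diag(\sigma_1^2,\sigma_2^2)\otimes I_N$ with
$\sigma_1>\sigma_2$, and take $\mathcal X$ diagonal. Then
\begin{equation}\label{eq:closed}
 \frac{\bJ_\infty}{\bJ_4}=\frac{1+\eta^5}{1-\eta^5},\qquad
 \eta:=\frac{\sqrt K-1}{\sqrt K+1},\qquad
 K:=\frac{\sigma_1^2+\sigma_v^2}{\sigma_2^2+\sigma_v^2}.
\end{equation}
\end{proposition}
\begin{proof}
Here $E_1=\diag(1,-1)\otimes I_N$.
By Jordan's lemma, the reflections $E_1$ and $2B-I$ split into common blocks of
dimension one or two.
On a two-dimensional block, $B$ projects onto $(\cos(\phi/2),\sin(\phi/2))$, and
$E_1(2B-I)$ is a rotation by $\pm\phi$.
In a feasible mixture, both reflections have mean trace zero.
The one-dimensional blocks therefore pair up into blocks with $\phi=0$ or $\pi$.
So \eqref{eq:J4} ranges over the finitely supported laws of $\phi$ with
$\E\cos t\phi=0$ for $t=1,\dots,4$.

With $\alpha_i:=\sigma_i^{-2}$, the cost of a block is
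\begin{equation}\label{eq:block}
 \frac{(\alpha_1+\alpha_2+\rho)/2}
 {\alpha_2(\alpha_1+\rho)\cos^2(\phi/2)+\alpha_1(\alpha_2+\rho)\sin^2(\phi/2)}
 =b\Big(1+2\sum_{t\ge1}(-\eta)^t\cos t\phi\Big),
\end{equation}
where
$b:=(\alpha_1+\alpha_2+\rho)/\big(2\sqrt{\alpha_1\alpha_2(\alpha_1+\rho)(\alpha_2+\rho)}\big)$.
For $B_n$, the means of all $\cos t\phi$ tend to zero, so $\bJ_\infty=b$.
The uniform law on the five multiples of $2\pi/5$ is feasible, and its cost is
$b(1-\eta^5)/(1+\eta^5)$.

To see that it is optimal, view \eqref{eq:block} as a function of $z=\cos\phi$.
Its fifth derivative is negative on $[-1,1]$.
Interpolate it by a quartic, simply at $z=1$ and doubly at $\cos(2\pi/5)$ and
$\cos(4\pi/5)$.
By the Hermite error formula, the quartic lies below the function on $[-1,1]$.
It has the same mean under every feasible law, and it agrees with the function on
the support of the five-point law.
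\end{proof}

The ratio \eqref{eq:closed} grows like $\sqrt K/5$. It is about $2.16$ for $K=100$
and about $20$ for $K=10^4$, although the true ratio tends to one.

Table~\ref{tab:compare} compares \eqref{eq:closed} with earlier guarantees for
$\sigma_1^2=9$ and $\sigma_2^2=1$.
The coefficient $\gamma$ of \cite{Kohara} is at most
$\lambda_{\min}(L)/\lambda_{\max}(L+\rho I)\le1/9$.
In all four cases the resulting $\Jlb$ is negative, so it gives no bound on the MSE
ratio.
The factor of \cite{Mussmann} is $\rho\max_i[CX_0C^\top]_{ii}+1/(1-e^{-1})$, which
tends to about $5\rho+1.58$.
The convex relaxation \cite{Joshi} admits the uniform weights $\theta$, so it
certifies at most $\tr[(L+\rho\theta I)^{-1}]$.

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
\hline
Noise variance $\sigma_v^2$ & $10$ & $1$ & $0.1$ & $0.01$\\
\hline
Kohara \emph{et al.}\ \cite{Kohara} & none & none & none & none\\
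Mussmann \cite{Mussmann} & $2.08$ & $6.58$ & $51.6$ & $502$\\
Convex relaxation \cite{Joshi} & $\ge1.05$ & $\ge1.84$ & $\ge8.72$ & $\ge76.2$\\
Four-moment threshold \eqref{eq:closed} & $1.0001$ & $1.016$ & $1.055$ & $1.063$\\
\hline
\end{tabular}
\caption{Certified upper bounds on $J(\Sg)/J(\cS^*)$ as $n\to\infty$.
The entries are evaluated from the formulas in the text and are not simulations.}
\label{tab:compare}
\end{table}

The gap is also unbounded for stable systems with white disturbances, at any fixed
SNR. Let $a=\diag(a_1,0)$ with $0<a_1<1$, $x^0=w=I$ and $\theta=1/2$.
Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of the inverse trajectory
covariance of the first mode.
The cost of a block is the sum of the left-hand side of \eqref{eq:block} over
$(\alpha_1,\alpha_2)=(\lambda_k,1)$.
The formula for $b$ and the five-point law give
\[
 \bJ_\infty\ge\frac12\sum_{k=1}^\ell\lambda_k^{-1/2},\qquad
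 \bJ_4\le\frac{\ell(1+\sigma_v^2)}{2\cos^2(2\pi/5)}.
\]
By Szeg\H{o}'s theorem, $\ell^{-1}\sum_k\lambda_k^{-1/2}$ tends to
$\frac1{2\pi}\int_0^{2\pi}|1-a_1e^{\mathrm i\omega}|^{-1}d\omega$ as $\ell\to\infty$.
This integral diverges as $a_1\to1$, so $\bJ_\infty/\bJ_4$ can be made arbitrarily
large.

\section{Conclusion}\label{sec:conclusion}
The conservatism of guarantees for greedy sensor placement on random systems has two
sources. One is removable: a polynomial-time certificate reaches the four-moment
value and remains informative at every noise level.
The other is the gap between that value and the true optimum, which no low-degree
test can close for replicated systems or symmetric random dynamics.

Several questions remain. For nonsymmetric Gaussian dynamics we have the guarantee
of Theorem~\ref{th:explicit} but no matching negative result.
We have not given a procedure for evaluating $\bJ_4$ for a general subsystem.
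The semidefinite programs, although of polynomial size, are too large for practical
use. It would also be valuable to derive the negative result from a standard
hardness assumption.

\end{document}
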